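\documentclass{scrartcl}

\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\set}[1]{\{#1\}}

\title{A Short Proof of the Characterization of Self-Stable Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Brandt and Harrenstein showed that, for choice functions on the finite non-empty subsets of a universe, self-stability is equivalent to the conjunction of two consistency conditions,~$\widehat\alpha$ and~$\widehat\gamma$. We give a short proof of this theorem that needs no auxiliary lemmas. Stability is written as a single condition that is tested one alternative at a time. Self-stability forces every stable set to be minimal, and then~$\widehat\alpha$ and~$\widehat\gamma$ can both be read off that condition. The same proof applies when all non-empty sets, finite or not, are feasible, provided that~$\widehat\gamma$ is imposed for arbitrary unions.
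\end{abstract}

\noindent\textbf{Keywords: }Choice Theory, Consistency, Stable Sets, Self-Stability\\
\noindent\textbf{JEL Classification Codes: }D01, D71

\section{Introduction}

A \emph{choice function}~$S$ specifies which alternatives are selected when the alternatives in a set~$A$ are on offer. One way to assess such a function is to ask whether its selections can be defended by its own standards. A committee that has drawn up a shortlist, for example, should not want to strike a name when it reviews the list by itself. Nor should it select a rejected candidate who asks to be considered alongside those on the list. A set that passes both tests is called \emph{stable}. This notion descends from the stable sets of \citet{vNM44}, by way of the covering sets of \citet{Dutt88} and their generalization by \citet{Bran11}. A choice function is \emph{self-stable} if what it selects is always the only inclusion-minimal stable set.

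Another way to assess a choice function is to compare its selections from different feasible sets. The classic conditions of this kind are~$\alpha$ and~$\gamma$, which together characterize choice according to a preference relation \citep{Sen71}. Looking for a form of consistency that escapes impossibility results like that of \citet{Arro51}, \citet{BrHa11} studied variants~$\widehat\alpha$ and~$\widehat\gamma$ that speak of chosen sets instead of chosen alternatives. Their main theorem states that the two assessments agree: self-stability amounts to the conjunction of~$\widehat\alpha$ and~$\widehat\gamma$. The theorem underlies the study of stable tournament solutions by \citet{BBSS18}, who quote it without proof, and \citet{Bran26} takes the conjunction of the two conditions as the definition of a stable solution.

The only proof we know of is the original one. It uses two lemmas, derives~$\widehat\alpha$ and~$\widehat\gamma$ by separate arguments and, in the converse direction, treats the existence and the uniqueness of stable sets in turn. In this paper, we give a direct proof. Its main step is to apply self-stability with a given stable set as the feasible set, which shows that every stable set is minimal. Minimality then drops out of the problem, and~$\widehat\alpha$ and~$\widehat\gamma$ merely express that a condition holds throughout $A\cup B$ exactly when it holds throughout~$A$ and throughout~$B$.

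Several ingredients are due to \citet{BrHa11}. They noted that~$\widehat\alpha$ and~$\widehat\gamma$ combine into one equivalence. Their proof shows along the way that a self-stable function admits only one stable set in each feasible set, also by looking at the choice from a stable set. And their converse builds a feasible set from one-alternative extensions of a stable set, as ours does. That device, which reappears in \citep{Bran26}, is the analogue for sets of the reduction to pairs in the usual proof of Sen's theorem. Our contribution is the shorter route through these ideas.

\section{Preliminaries}

Fix a set~$U$ of \emph{alternatives}, which may be infinite. Its finite non-empty subsets are called \emph{feasible}. A \emph{choice function}~$S$ assigns to every feasible set~$A$ a non-empty set $S(A)\subseteq A$. The following notions are those of \citet{BrHa11}.

\begin{definition}
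Conditions~$\widehat\alpha$ and~$\widehat\gamma$ require, respectively, that for all feasible~$A$, $B$, and~$X$ with $X\subseteq A\cap B$,
\begin{gather}
\tag{$\widehat\alpha$}
X=S(A\cup B)\quad\text{implies}\quad X=S(A)=S(B),\\[1ex]
\tag{$\widehat\gamma$}
X=S(A)=S(B)\quad\text{implies}\quad X=S(A\cup B).
\end{gather}
\end{definition}

In an equivalent form, the first condition goes back to \citet{Cher54}.

\begin{definition}\label{def:stable}
Given a choice function~$S$, a feasible set~$X$ is \emph{stable in} a feasible set~$A$ if
\[
X=\set{a\in A : a\in S(X\cup\set a)}.
\]
It is a \emph{minimal} stable set in~$A$ if, in addition, none of its proper subsets is stable in~$A$. The function~$S$ is \emph{self-stable} if in every feasible set~$A$ there is exactly one minimal stable set, and this set is~$S(A)$.
\end{definition}

Note that the definition of self-stability does not by itself exclude further stable sets that are not minimal.

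\section{Self-Stability}

Only subsets of~$A$ can be stable in~$A$. For a feasible set $X\subseteq A$, the equation in Definition~\ref{def:stable} says that every $a\in X$ lies in~$S(X)$ and that no $a\in A\setminus X$ lies in $S(X\cup\set a)$. Hence, $X$ is stable in~$A$ if and only if
\begin{equation}\tag{$*$}\label{eq:stable}
S(X\cup\set a)\subseteq X=S(X)\quad\text{for all $a\in A$,}
\end{equation}
the inclusion being automatic for $a\in X$. Observe that~$A$ occurs in~\eqref{eq:stable} only as the range of the quantifier.

The theorem of \citet[Theorem~3]{BrHa11} is the equivalence of~(i) and~(iii) below.

\begin{theorem}\label{thm:main}
For every choice function~$S$, the following statements are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $S$ is self-stable.
\item For all feasible sets $X\subseteq A$, the set~$X$ is stable in~$A$ if and only if $X=S(A)$.
\item $S$ satisfies~$\widehat\alpha$ and~$\widehat\gamma$.
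\end{enumerate}
\end{theorem}

\begin{proof}
Statement~(ii) implies~(i), because a sole stable set is minimal. It also implies~(iii), because for $X\subseteq A\cap B$, condition~\eqref{eq:stable} holds for $A\cup B$ if and only if it holds for both~$A$ and~$B$.

For the direction from~(i) to~(ii), it suffices to show that every stable set~$X$ in~$A$ is minimal. By~\eqref{eq:stable}, $X=S(X)$, so by~(i), $X$ is a minimal stable set in~$X$. Thus no proper subset of~$X$ is stable in~$X$. By~\eqref{eq:stable}, none is stable in the superset~$A$ either.

For the direction from~(iii) to~(ii), let $X\subseteq A$ be feasible and consider the condition
\begin{equation}\tag{$**$}\label{eq:local}
S(X\cup\set a)=X\quad\text{for all $a\in A$.}
\end{equation}
Each of~\eqref{eq:stable} and~\eqref{eq:local} gives $S(X\cup\set a)\subseteq X$ and hence, by~$\widehat\alpha$ for the sets~$X$ and $X\cup\set a$, also $S(X\cup\set a)=S(X)$. The two conditions are therefore equivalent. Finally, $A$ is the union of the finitely many sets $X\cup\set a$ with $a\in A$. So~\eqref{eq:local} implies $X=S(A)$ by repeated use of~$\widehat\gamma$, and it follows from $X=S(A)$ by~$\widehat\alpha$ for the sets~$A$ and $X\cup\set a$.
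\end{proof}

\section{Concluding Remarks}

\begin{remark}[Comparison with the original proof]\label{rem:comparison}
Most of the saving lies in the direction from~(i) to~(iii). In~\citep{BrHa11}, condition~$\widehat\gamma$ comes from a lemma on the auxiliary choice function~$\widehat S$ that returns minimal stable sets. The proof of that lemma carries internal stability, external stability, and minimality over to a union. Condition~$\widehat\alpha$ is first recast as the strong superset property in another lemma. It is then established through an argument by contradiction, which uses that a unique minimal stable set lies inside every stable set.\footnote{An earlier preprint version of~\citep{BrHa11} is briefer here, as it passes from a unique minimal stable set to a unique stable set without argument. The later version supplies this step.} The proof above uses neither lemma, nor the function~$\widehat S$, nor the containment, and it obtains both conditions in one sentence. In the converse direction the idea is the original one, but the existence and the uniqueness of the stable set become the two readings of one chain of equivalences.
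\end{remark}

\begin{remark}[Infinite feasible sets]
The containment mentioned in Remark~\ref{rem:comparison} is justified by descending from a stable set to a minimal one, which relies on finiteness. Our proof uses finiteness only to iterate~$\widehat\gamma$. Suppose, then, that all non-empty subsets of~$U$ are feasible, and strengthen~$\widehat\gamma$ to require $X=S(\bigcup_{i\in I}A_i)$ whenever $I\neq\emptyset$ and $X=S(A_i)$ for all $i\in I$. Since~\eqref{eq:stable} passes to arbitrary unions, Theorem~\ref{thm:main} remains true with the same proof.

The strengthening cannot be omitted. Let $U=\set{0,1,2,\dots}$, and put $S(A)=\set{\min A}$ for finite~$A$ and $S(A)=A$ for infinite~$A$. The premise of either~$\widehat\alpha$ or the two-set version of~$\widehat\gamma$ can only hold if $A=B$ or if~$A$ and~$B$ are finite with the same minimum, so both conditions are met. However, $\set 0$ is stable in~$U$, so $S(U)=U$ is not a minimal stable set.
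\end{remark}

\begin{remark}[Set-rationalizability]
The other characterization in~\citep{BrHa11} concerns~$\widehat\alpha$ alone. This condition holds exactly when there is a relation~$R$ on feasible sets such that, for every feasible~$A$, the set~$S(A)$ is the only non-empty subset of~$A$ to which no non-empty subset of~$A$ is strictly preferred. The original argument is already short, and we record it only to point out that it needs no lemma either. Given such a relation, a set $X=S(A\cup B)\subseteq A\cap B$ remains unbeaten within~$A$ and within~$B$, which yields~$\widehat\alpha$. Conversely, let $X\mathrel{R}Y$ mean $X=S(X\cup Y)$. For every non-empty $Y\subseteq A$, condition~$\widehat\alpha$ for the sets~$A$ and $S(A)\cup Y$ gives $S(A)\mathrel{R}Y$. As~$R$ is anti-symmetric, $S(A)$ is strictly preferred to every other such~$Y$ and is thus the only unbeaten one.
\end{remark}

\end{document}
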